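\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rkpsd}{rank_{psd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Gomory closure that no quasi-polynomial\\ extended formulation approximates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $0/1$ packing problems, a linear program of polynomial size simulates any fixed number of rounds of Gomory cuts up to a factor $1+\eps$ (Eisenbrand, Fiorini, Rohwedder and Wei, 2026). We show that this fails for \emph{set partitioning}, already for one round, by an unbounded factor, and even for semidefinite programs.

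For each $\beta\in(0,1/3]$ we construct downward monotone $0/1$ polytopes $K\subseteq\R^n$ with two properties. First, $K$ has a set partitioning formulation of polynomial size whose first Gomory closure projects \emph{exactly} onto $K$. Second, every linear or semidefinite extended formulation that approximates $K$ within a factor $2^{c(\log n)^{1-2\beta}}$ has size at least $2^{2^{c(\log n)^{\beta}}}$, where $c=c(\beta)>0$. The main step is to show that one round of Gomory cuts can verify list decoding of folded Reed--Solomon codes. The size bound then follows from a rank bound of Pelleriti and Pokutta.

On the positive side, polynomial-size linear $(1+\eps)$-approximations of every fixed-rank closure exist whenever the integer hull is centrally symmetric or has bounded asymmetry. Here the constraints may have arbitrary signs and the variables need not be binary.
\end{abstract}

\section{Introduction}

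Consider an \emph{integer program} $\max\{w^\intercal x: x\in P\cap\Z^n\}$, where $P\subseteq\R^n$ is a polytope, and let $P_I$ be the convex hull of its feasible points. Every $c\in\Z^n$ gives a \emph{Gomory cut}
\[
  c^\intercal x\le\floor{\max\{c^\intercal y:y\in P\}},
\]
which holds on $P_I$~\cite{Gomory58}. The points of $P$ that satisfy all of these cuts form the \emph{Gomory closure} $P'$, and $P^{(t)}$ denotes its $t$-th iterate~\cite{Chvatal73}.

A competing way to strengthen a relaxation is to add variables. A \emph{linear extended formulation} of size $m$ writes a convex set $Q$ as an affine image of a polyhedron with $m$ inequalities. The least such $m$ is $\xc(Q)$. A \emph{semidefinite extended formulation} of size $m$ uses an affine slice of the cone of $m\times m$ positive semidefinite matrices instead, and so includes the linear case. For a polytope $K\subseteq\R^n_{\ge0}$, we say that a convex set $Q\supseteq K$ \emph{approximates $K$ within a factor $\alpha$} if
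\[
  \sup_{x\in Q}w^\intercal x\le\alpha\max_{x\in K}w^\intercal x\qquad\text{for all }w\ge\zero.
\]

How much stronger than a small extended formulation can one round of Gomory cuts be? The classical test case is matching. One round turns the degree constraints into the matching polytope~\cite{Edmonds65}, which has no exact linear~\cite{Rothvoss17} or semidefinite~\cite{OpenAI26} extended formulation of subexponential size. This advantage vanishes once a factor $1+\eps$ is tolerated. Indeed, let $P=\{x\in[0,1]^n:Ax\le\one\}$ with $A\ge0$ be any \emph{packing polytope}, and fix $t$ and $\eps$. Mastrolilli~\cite{Mastrolilli20} found a polynomial-size semidefinite formulation of a set $Q$ with $P_I\subseteq Q\subseteq(1+\eps)P^{(t)}$. Eisenbrand, Fiorini, Rohwedder and Wei~\cite{EFRW26} found a linear one. The analogous statement for set covering is due to Bienstock and Zuckerberg~\cite{BZ06}, see also~\cite{FHW21}.

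These results suggest a general principle: up to a small error, a few rounds of Gomory cuts achieve nothing that a compact convex relaxation cannot. We show that this principle is false, and we give a geometric condition under which it holds.

\paragraph*{Our contributions.}
A \emph{set partitioning polytope} is a polytope $\{x\ge\zero:Ax=\one\}$ with a $0/1$ matrix $A$. We always discard redundant equations, so that $A$ has no more rows than columns. A set $K\subseteq\R^n_{\ge0}$ is \emph{downward monotone} if $\zero\le y\le x\in K$ implies $y\in K$. Our \emph{main result} is a packing problem that, like matching, is solved by one round of Gomory cuts, but that small convex relaxations cannot even approximate.

\begin{theorem}\label{thm:main}
For every $\beta\in(0,1/3]$ there is a constant $c>0$ such that, for infinitely many $n$, there is a downward monotone $0/1$ polytope $K\subseteq\R^n$ with the following properties.
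\begin{enumerate}[(i)]
\item There are a set partitioning polytope $P$ with $n^{O(1)}$ variables and a coordinate projection $\pi$ such that $\pi(P')=\pi(P_I)=K$.
\item Every linear or semidefinite extended formulation that approximates $K$ within a factor $2^{c(\log n)^{1-2\beta}}$ has size at least $2^{2^{c(\log n)^\beta}}$.
\end{enumerate}
\end{theorem}

The size bound exceeds every quasi-polynomial in $n$. Applying $\pi$ to a relaxation of $P_I$, and decreasing $c$, gives a statement about the closure itself.

\begin{corollary}\label{cor:closure}
For every $\beta\in(0,1/3]$ there are $c>0$ and set partitioning polytopes $P\subseteq\R^N$, with $N$ arbitrarily large, for which the following holds. If a convex set $Q\supseteq P_I$ satisfies
\[
 \sup_{x\in Q}w^\intercal x\le2^{c(\log N)^{1-2\beta}}\max_{x\in P'}w^\intercal x\qquad\text{for all }w\ge\zero,
\]
then every linear or semidefinite extended formulation of $Q$ has size at least $2^{2^{c(\log N)^\beta}}$.
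\end{corollary}

So the Gomory closures of $Ax\le\one$ and of $Ax\ge\one$ can be approximated by small linear programs, and that of $Ax=\one$ cannot. The last system arises from the first by adding the single inequality $\one^\intercal Ax\ge\one^\intercal\one$. Hence the theorems of~\cite{EFRW26,Mastrolilli20} do not survive one covering constraint.

\paragraph*{When the closure can be approximated.}
Our second result shows that neither the signs of the constraints nor binary variables are essential for a positive answer. It suffices that the integer hull has a central point.

\begin{theorem}\label{thm:center}
Let $P\subseteq\R^n$ be a polytope with $\xc(P)\le m$, where $m\ge2$, and let $o\in P_I$. Suppose that either
\begin{enumerate}[(a)]
\item $-(P_I-o)\subseteq\sigma(P_I-o)$ for some $\sigma\ge1$, or
\item $P\subseteq\R^n_{\ge0}$ is downward monotone, $o=\zero$ and $\sigma=0$.
\end{enumerate}
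Then for all $t\in\Z_{\ge1}$ and $\eps\in(0,1)$ there exists a polytope $Q$ with
\[
 P_I\subseteq Q\subseteq o+(1+\eps)\bigl(P^{(t)}-o\bigr)
 \qquad\text{and}\qquad
 \xc(Q)\le m^{(\sigma+2)^{O(t)}\,\eps^{-2}\log(2/\eps)}.
\]
\end{theorem}

Centrally symmetric integer hulls are the case $\sigma=1$. Case~(b) recovers the polynomial bound of~\cite{EFRW26} with a larger exponent. It allows general integer variables, and it replaces the number of rows by $\xc(P)$.

The proof rests on a statement that needs no center. The \emph{width} of $P$ in direction $c$ is $\max_{P}c^\intercal x-\min_{P}c^\intercal x$. A polytope can have exponentially many integer directions of constant width. One small linear program handles all of them.

\begin{theorem}\label{thm:narrow}
Let $P\subseteq\R^n$ be a polytope with $P_I\ne\emptyset$ and $\xc(P)\le m$, where $m\ge2$. For all $W\in\Z_{\ge1}$ and $\delta\in(0,1]$ there exists a polytope $Q$ with $P_I\subseteq Q\subseteq P$ and $\xc(Q)\le m^{O(W^2\log(2W/\delta))}$ such that
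\[
 \max_{x\in Q}c^\intercal x\le\max_{x\in P_I}c^\intercal x+\delta
\]
for every $c\in\Z^n$ in whose direction $P$ has width at most $W$.
\end{theorem}

\paragraph*{On further improvements.}
We do not know whether the size bound in Theorem~\ref{thm:main} can be raised to $2^{n^{\Omega(1)}}$. The closure in that theorem is exact after projection, and we do not claim that $P'=P_I$. Theorems~\ref{thm:center} and~\ref{thm:narrow} are existence statements and do not come with an efficient construction.

\paragraph*{Other related work.}
The lower bounds for matching persist when the odd cut inequalities are relaxed by a constant smaller than one~\cite{BP15,OpenAI26}. That is a large factor for minimization, but it is only an $O(1/n)$ fraction of the range of the objective. In Theorem~\ref{thm:main}, the error exceeds the whole range by an unbounded factor. We know of no earlier example of this for the first closure. Bodur, Dash and G\"unl\"uk~\cite{BDG17} showed that split cuts become stronger in an extended space, with a construction that starts from an inner description of the relaxation.

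The one deep result that we use is a bound on positive semidefinite rank by Pelleriti and Pokutta~\cite{PP26}, which builds on work of Kothari and Lin~\cite{KL26}. Among other applications, they use Reed--Solomon codes to construct matroids that small formulations cannot approximate within a factor below two. The new part of Theorem~\ref{thm:main} is that polytopes of this kind can be captured by Gomory cuts. For this we borrow the linear-algebraic list decoder for folded Reed--Solomon codes~\cite{GW13,Vadhan12} and interpolation along a random line~\cite{BF90}. Decoding algorithms have also been used to refute low-degree predictions in average-case complexity~\cite{HW21,BHJK25}.

Our cuts are parity arguments in the spirit of~\cite{CF96}, applied to a relaxation of Sherali--Adams type~\cite{SA90}. The formulation behind Theorem~\ref{thm:narrow} multiplies constraints, as in~\cite{Handelman88,SA90}. The distinction between cuts with large and small right-hand side comes from~\cite{BZ06,Mastrolilli20,EFRW26}. Cevallos, Weltge and Zenklusen~\cite{CWZ18} use directions of small width to approximate formulations with few integer variables.

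\subsubsection*{Warm up: parity arguments that tolerate noise.}
Let $q=2^r$ and $dk\le q-1$. Suppose that the solutions are the polynomials $f$ over $\F_q$ of degree less than $k$. An objective is a monic polynomial $g$ of degree $k$, and the value of $f$ is the probability that $e=g-f$ vanishes on $d$ random points. This value is tiny, because $e$ has at most $k$ roots. A local relaxation does not notice, since any $k$ values of $g$ are matched by some $f$.

For every $v\in\F_q^d$, summing a monic polynomial of degree $q-1$ over the field gives
\begin{equation}\label{eq:warm}
 1=\sum_{s\in\F_q}s^{\,q-1-dk}\prod_{j=1}^d e(s+v_j).
\end{equation}
Think of a fractional solution as assigning probabilities $\mu$ to the events that involve at most $2d$ values of $f$. We show in Section~\ref{sec:union} that Gomory cuts can enforce the union bound that belongs to~\eqref{eq:warm}: some term on the right is nonzero. For $u\in\F_q^d$, let $Z_u$ be the event that $e$ vanishes on all of $u$. Then
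\[
 \mu(Z_u)\le\sum_{s\in\F_q}\mu\bigl(Z_u\text{ and }e(s+v_j)\ne0\text{ for all }j\bigr).
\]
Average this over $u$ and $v$. Each term on the right asks that, among $2d$ random points, exactly the first $d$ are roots. By symmetry, this has average probability at most $1/\binom{2d}{d}$. So the objective value $\E_u\,\mu(Z_u)$ is at most $q2^{-d}$, which is $1/q$ for $d=2r$.

An ordinary parity argument is defeated by a little noise, which makes many terms nonzero. Here a nonzero term needs $d$ simultaneous errors, and there are only $q$ terms. To prove Theorem~\ref{thm:main}, we must pass from special objectives to all of them and remove the error term. List decoding does both.

\section{Union bounds from Gomory cuts}\label{sec:union}

Let $\Omega$ be a nonempty finite set equipped with at most $M$ functions, called \emph{probes}, each of which takes at most $M$ values. We assume $M\ge2$. A function on $\Omega$ is \emph{$D$-local} if it is computed by a decision tree that reads at most $D$ probes, possibly adaptively. An \emph{event} is a subset of $\Omega$, and it is $D$-local if its indicator is. A \emph{cell} is a nonempty event defined by prescribing the values of at most $D$ probes.

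Fix a finite field $\F_q$ of characteristic two. A \emph{$D$-local measure} assigns a number $\mu(G)\ge0$ to each $D$-local event $G$, with $\mu(\Omega)=1$, subject to two rules.
\begin{enumerate}[(L1)]
\item If a $D$-local event $G$ is the disjoint union of $D$-local events $G_i$, then $\mu(G)=\sum_i\mu(G_i)$.
\item Let $G$ be an event and let $\phi_0,\dots,\phi_p:\Omega\to\F_q$ satisfy $\phi_0=\phi_1+\dots+\phi_p$. If the triple $(\one_G,\phi_0,\phi_i)$ is $D$-local for each $i$, then
\[
 \mu\bigl(G\cap\{\phi_0\ne0\}\bigr)\le\sum_{i=1}^p\mu\bigl(G\cap\{\phi_i\ne0\}\bigr).
\]
\end{enumerate}
By (L1), $\mu$ is an ordinary probability measure on the events decided by any one tree of depth $D$. We use this without further comment. The strength of (L2) is that $p$ may be much larger than $D$.

\begin{lemma}\label{lem:union}
There is a set partitioning polytope $P_0$ with $M^{O(D)}$ variables, among them a variable $x_*$ and a variable $x_E$ for each cell $E$, with the following properties.
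\begin{enumerate}[(i)]
\item For each $\omega\in\Omega$, there is an integer point of $P_0$ with $x_*=0$ and $x_E=\one_E(\omega)$ for all $E$. There is also an integer point with $x_*=1$ and $x_E=0$ for all $E$.
\item For each point of $P_0'$, there is a $D$-local measure $\mu$ with $x_E=(1-x_*)\mu(E)$ for all $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $(M^2+1)^D$ cells. Call a family of cells \emph{even} if each $\omega\in\Omega$ lies in an even number of its members. The even families form a vector space over $\F_2$. Let $\mathcal B$ be a basis. We use further variables $\bar x_E$ for all cells $E$, and $y_{R,\{E,F\}}$ for all $R\in\mathcal B$ and all pairs of distinct cells $E,F\in R$. Let $P_0$ be the set of nonnegative solutions of
\begin{align}
 x_*+\sum_{E\in\Pi}x_E&=1&&\text{for each partition $\Pi$ of $\Omega$ into cells},\label{eq:part}\\
 \bar x_E+x_E&=1&&\text{for each cell }E,\notag\\
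 \bar x_E+\sum_{F\in R\setminus\{E\}}y_{R,\{E,F\}}&=1&&\text{for }R\in\mathcal B,\ E\in R.\notag
\end{align}
This is a set partitioning polytope with $M^{O(D)}$ variables. For the first claim in (i), pair up the members of each $R\in\mathcal B$ that contain $\omega$. For the second, set $y=\zero$.

We turn to (ii). For a $D$-local event $G$, fix a tree that decides it, and let $x[G]$ be the sum of $x_E$ over its nonempty accepting leaves $E$. Any partition of $G$ into cells, together with the nonempty rejecting leaves, is a partition of $\Omega$. By~\eqref{eq:part}, on $P_0$ the sum of $x_E$ over any such partition of $G$ therefore equals $x[G]$. It follows that $x[\cdot]$ is additive as in (L1), that $x[E]=x_E$ for cells, and that $x[G]\le x[\Omega]=1-x_*$. If $x_*=1$, we let $\mu$ be any probability measure on $\Omega$. Otherwise we put $\mu(G):=x[G]/(1-x_*)$, and it remains to prove (L2).

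Choose an $\F_2$-linear map $\kappa:\F_q\to\F_2$ with $\kappa(1)=1$, and define
\[
 G_0:=G\cap\{\phi_0\ne0\},\qquad G_i:=G_0\cap\{\kappa(\phi_i/\phi_0)=1\}\quad(1\le i\le p).
\]
On $G_0$ we have $\sum_{i\ge1}\kappa(\phi_i/\phi_0)=1$. Hence every $\omega$ lies in an even number of the events $G_0,\dots,G_p$. Write $\sum_{i\ge0}x[G_i]=a^\intercal x$, where $a$ is an integer vector indexed by cells. The cells with $a_E$ odd form an even family. Thus $a=\sum_{R\in\mathcal B'}\one_R+2a'$ for some $\mathcal B'\subseteq\mathcal B$ and some integer vector $a'$.

For $R\in\mathcal B$, the equations of $P_0$ give $\sum_{E\in R}x_E=2\sum_{\{E,F\}}y_{R,\{E,F\}}$. So there is a linear form $L$ with integer coefficients such that $a^\intercal x=2L(x,y)$ on $P_0$. Consequently
\[
 x[G_0]-L(x,y)=\frac12\Bigl(x[G_0]-\sum_{i\ge1}x[G_i]\Bigr)\le\frac12
\]
holds on $P_0$. The left-hand side has integer coefficients, so it is at most $0$ on $P_0'$. Since $G_i\subseteq G\cap\{\phi_i\ne0\}$, this proves (L2).
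\end{proof}

\section{Exact formulations from list decoding}\label{sec:decode}

In this section we define a polytope $K_1$ and prove that local measures describe it exactly. Let $r$ be a sufficiently large integer, and put
\[
 q:=2^r,\qquad d:=10r,\qquad\ell:=4d,\qquad k:=\floor{q/\ell},\qquad b:=3q/4,\qquad D:=6d.
\]
Let $\gamma$ generate the multiplicative group of $\F_q$. The ground set is $V:=\F_q\times\F_q^\ell$. A polynomial $f\in\F_q[X]$ defines the \emph{curve}
\[
 \Gamma_f:=\{p_f(s):s\in\F_q\},\qquad\text{where }p_f(s):=\bigl(s,f(s),f(\gamma s),\dots,f(\gamma^{\ell-1}s)\bigr).
\]
Each curve has $q$ points. The curves of two distinct polynomials of degree at most $k$ share at most $k$ points. Let $\mathcal G$ be the space of polynomials of degree less than $k$. Writing $x(S):=\sum_{p\in S}x_p$, we define
\[
 K_1:=\{x\in[0,1]^V:\ x(V)\le q,\ \ x(\Gamma_g)\le b\text{ for all }g\in\mathcal G\}.
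\]
From now on, $\Omega$ is the family of all $Y\subseteq V$ with $\one_Y\in K_1$.

\begin{lemma}\label{lem:integral}
The polytope $K_1$ is integral.
\end{lemma}

\begin{proof}
For distinct $g,g'\in\mathcal G$ and $x\in K_1$ we have $x(\Gamma_g)+x(\Gamma_{g'})\le q+k<2b$. So at most one curve constraint is tight at any vertex. The bounds, the constraint $x(V)\le q$ and one curve constraint form a totally unimodular system with integer right-hand side.
\end{proof}

The next lemma is the interpolation argument of~\cite{GW13,Vadhan12}, in the form that we need.

\begin{lemma}\label{lem:list}
For each $Y\in\Omega$ there are polynomials $B_0,\dots,B_{\ell-1}$ of degree at most $k$, a tuple $J\in\{0,\dots,k-1\}^\ell$, and polynomials $f_c,\psi_a\in\mathcal G$, indexed by $c\in\F_q^\ell$ and $a\in\F_q$, with the following property. For every $g\in\mathcal G$, the polynomial
\[
 e(X):=\sum_{i=0}^{\ell-1}B_i(X)\,g(\gamma^iX)
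\]
has degree less than $2k$, and
\begin{enumerate}[(i)]
\item $e(s)=0$ whenever $p_g(s)\in Y$,
\item $g=f_{g_J}+\sum_{a\in\F_q}e(a)\psi_a$, where $g_J$ lists the coefficients of $g$ in the degrees $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Require that $\sum_iB_i(s)z_i=0$ for all $(s,z_0,\dots,z_{\ell-1})\in Y$. These are at most $q$ homogeneous linear equations in $\ell(k+1)>q$ unknowns. Any nonzero solution satisfies (i).

Let $\Delta$ be the largest degree of a $B_i$, and let $\theta_i$ be the coefficient of $X^\Delta$ in $B_i$. Suppose that $g\ne0$ has degree $j$ and that $e=0$. The coefficient of $X^{\Delta+j}$ in $e$ shows that $\gamma^j$ is a root of the nonzero polynomial $\sum_i\theta_iX^i$. Since $\gamma^0,\dots,\gamma^{k-1}$ are distinct, fewer than $\ell$ degrees $j$ are possible. Let $J$ contain all of them.

A nonzero $g$ with $e=0$ now has $g_J\ne\zero$. Also, $e$ is determined by its values, because its degree is less than $q$. So the linear map $g\mapsto(g_J,(e(a))_{a\in\F_q})$ is injective on $\mathcal G$. A linear left inverse gives (ii).
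\end{proof}

We fix these data for every $Y$, as well as an ordering of $V$. The probes on $\Omega$ return:
\begin{itemize}
\item for each $p=(s,z)\in V$, whether $p\in Y$, and the value $\sum_iB_i(s)z_i$;
\item the tuple $J$, and each of the values $f_c(s)$ and $\psi_a(s)$;
\item for each $i\le q$, the $i$-th element of $Y$;
\item for each $i\le b$ and each $c$, the $i$-th element of $Y\cap\Gamma_{f_c}$.
\end{itemize}
A blank symbol is returned if there is no $i$-th element. The last two lists are complete, because $|Y|\le q$ and $|Y\cap\Gamma_{f_c}|\le b$. The probes do not depend on $g$, and we can take $M=q^{O(\ell)}$.

Now fix a $D$-local measure $\mu$ and a polynomial $g\in\mathcal G$. Each value $e(s)$ is a $1$-local function of $Y$. Consider the events
\[
 N_s:=\{e(s)\ne0\}\quad(s\in\F_q),\qquad
 H_u:=\{e(u_j)\ne0\text{ for at most $d/2$ indices }j\}\quad(u\in\F_q^d).
\]
A polynomial of low degree that is nonzero somewhere is nonzero at most points. We show that $\mu$ obeys a version of this fact. All expectations below are uniform. Put $\eta:=q^{-3}$.

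\begin{lemma}\label{lem:distance}
Let $G$ be a $d$-local event with $G\subseteq N_a$ for some $a\in\F_q$. Then
\[
 \E_u\,\mu(G\cap H_u)\le\eta\,\mu(G)
 \qquad\text{and}\qquad
 \E_s\,\mu(G\setminus N_s)\le\bigl(\tfrac12+\eta\bigr)\mu(G).
\]
\end{lemma}

\begin{proof}
Let $v\in\F_q^d$. The polynomial $\lambda\mapsto\prod_je(a+\lambda v_j)$ has degree less than $2kd\le q/2$. A polynomial of degree less than $q-1$ sums to zero over $\F_q$. In characteristic two, this gives
\[
 e(a)^d=\sum_{\lambda\ne0}\ \prod_{j=1}^de(a+\lambda v_j).
\]
We apply (L2) to this identity and the event $G\cap H_u$. Each triple involved is $(3d+1)$-local, and $e(a)\ne0$ on $G$. For $\lambda\ne0$ and uniform $v$, the tuple $(a+\lambda v_j)_j$ is uniform. Averaging over $u$ and $v$ therefore yields
\[
 \E_u\,\mu(G\cap H_u)\le q\;\E_{u,v}\,\mu\bigl(G\cap H_u\cap N_{v_1}\cap\dots\cap N_{v_d}\bigr).
\]

To bound the right-hand side, generate $(u,v)$ by drawing $2d$ points and then permuting them at random. For fixed points, $\mu$ is a probability measure on the joint outcomes of $\one_G$ and the $2d$ values of $e$. Fix such an outcome. If more than $3d/2$ of the values are nonzero, then no permutation satisfies $H_u$. Otherwise, the last $d$ values are all nonzero with probability at most $(3/4)^d$. Since $(3/4)^{10}<1/16$, this is at most $q^{-4}$. The first inequality follows.

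Outside $H_u$, fewer than half of the values $e(u_j)$ are zero. Hence
\[
 \E_s\,\mu(G\setminus N_s)=\E_u\,\frac1d\sum_{j=1}^d\mu(G\setminus N_{u_j})\le\tfrac12\mu(G)+\E_u\,\mu(G\cap H_u),
\]
which gives the second inequality.
\end{proof}

The errors in Lemma~\ref{lem:distance} are proportional to $\mu(G)$. They arise only on events where $e\ne0$, and there the curve constraint has slack to spare. This is why the next statement has no error term.

\begin{proposition}\label{prop:exact}
For $p\in V$, let $E_p$ be the cell $\{Y\in\Omega:p\in Y\}$. For every $D$-local measure $\mu$, the vector $(\mu(E_p))_{p\in V}$ lies in $K_1$.
\end{proposition}

\begin{proof}
The vector lies in $[0,1]^V$. Splitting $E_p$ according to the position of $p$ in $Y$, we get from (L1)
\begin{equation}\label{eq:count}
 \sum_{p\in V}\mu(E_p)=\sum_{i=1}^q\sum_{p\in V}\mu(\text{the $i$-th element of $Y$ is }p)\le q.
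\end{equation}

Now fix $g\in\mathcal G$ and write $I_s:=E_{p_g(s)}$. We have to show that $\E_s\,\mu(I_s)\le3/4$. For $u\in\F_q^d$, let $Z_u$ be the event that $e(u_j)=0$ for all $j$, and put $\zeta:=\E_u\,\mu(Z_u)$. We bound the parts of $I_s$ outside and inside $Z_u$ separately.\medskip

\noindent\emph{Outside $Z_u$.} The complement of $Z_u$ is the disjoint union of the events $G_{u,j}$ that $j$ is the first index with $e(u_j)\ne0$. Each $G_{u,j}$ is $d$-local and contained in $N_{u_j}$. By Lemma~\ref{lem:list}(i), $I_s$ is disjoint from $N_s$. So Lemma~\ref{lem:distance} gives
\begin{equation}\label{eq:outside}
 \E_{u,s}\,\mu(I_s\setminus Z_u)\le\E_u\sum_{j=1}^d\E_s\,\mu(G_{u,j}\setminus N_s)\le\bigl(\tfrac12+\eta\bigr)(1-\zeta).
\end{equation}

\noindent\emph{Inside $Z_u$.} Let $a\in\F_q$. Since $Z_u\subseteq H_u$, Lemma~\ref{lem:distance} gives $\E_u\,\mu(N_a\cap Z_u)\le\eta\,\mu(N_a)$. Thus $\mu(N_a)\le\eta\,\mu(N_a)+1-\zeta$. It follows that $\mu(N_a)\le2(1-\zeta)$, and hence that
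\begin{equation}\label{eq:rare}
 \E_u\,\mu(N_a\cap Z_u)\le2\eta(1-\zeta).
\end{equation}

Let $f:=f_{g_J}$, which depends on $Y$. Each value of $f$ is $2$-local, as we can first read $J$. Evaluate the identity in Lemma~\ref{lem:list}(ii) at a point $s'\in\F_q$, and apply (L2) with the event $Z_u$. Each triple involved is $(d+4)$-local. Together with~\eqref{eq:rare}, we obtain
\begin{equation}\label{eq:decode}
 \E_u\,\mu\bigl(Z_u\cap\{g(s')\ne f(s')\}\bigr)\le\sum_{a\in\F_q}\E_u\,\mu(Z_u\cap N_a)\le2q\eta(1-\zeta).
\end{equation}

Let $C_s$ be the event $p_g(s)\in Y\cap\Gamma_f$. The $i$-th element of $Y\cap\Gamma_f$ is $2$-local, and only $i\le b$ can occur. Counting as in~\eqref{eq:count} gives $\sum_s\mu(Z_u\cap C_s)\le b\,\mu(Z_u)$. Moreover,
\[
 I_s\subseteq C_s\cup\bigcup_{i=0}^{\ell-1}\{g(\gamma^is)\ne f(\gamma^is)\}.
\]
One tree of depth $d+\ell+2\le D$ decides all of these events and $Z_u$. So the ordinary union bound applies, and~\eqref{eq:decode} yields
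\begin{equation}\label{eq:inside}
 \E_{u,s}\,\mu(I_s\cap Z_u)\le\tfrac34\zeta+2\ell q\eta(1-\zeta).
\end{equation}

For large $r$ we have $\eta+2\ell q\eta\le1/4$. Adding~\eqref{eq:outside} and~\eqref{eq:inside}, we conclude that $\E_s\,\mu(I_s)\le\frac34\zeta+\frac34(1-\zeta)=\frac34$.
\end{proof}

\section{Large gaps from substitution}\label{sec:gap}

We now substitute $K_1$ into itself, in the manner of~\cite{Chvatal75}. This multiplies the gap of small formulations, while the number of Gomory rounds remains one.

Let $\Omega_1:=\Omega$. For $h\ge2$, let $\Omega_h$ consist of the sets
\[
 \bigcup_{p\in Y}\{p\}\times Y_p\ \subseteq V^h,\qquad\text{where }Y\in\Omega\text{ and }Y_p\in\Omega_{h-1}\text{ for }p\in Y.
\]
This family is closed under taking subsets. The convex hull $K_h$ of its incidence vectors is therefore a downward monotone $0/1$ polytope. Its number of coordinates is $n=|V|^h$, so
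\begin{equation}\label{eq:dim}
 \log_2n=hr(40r+1).
\end{equation}

\begin{lemma}\label{lem:product}
There are a set partitioning polytope $P$ with at most $n\cdot2^{O(r^3)}$ variables and a coordinate projection $\pi$ such that $\pi(P')=\pi(P_I)=K_h$.
\end{lemma}

\begin{proof}
Let $P_0$ be the polytope of Lemma~\ref{lem:union} for the probes of Section~\ref{sec:decode}. It has $M^{O(D)}=2^{O(r^3)}$ variables. Take one copy of $P_0$, with variables $x^v$, for each word $v$ over $V$ of length less than $h$. There are at most $n$ copies. Let $P$ be their product, subject to the set partitioning equations
\[
 x^{\emptyset}_\Omega=1,\qquad x^v_{E_p}+x^{vp}_*=1\quad\text{for }|v|<h-1,\ p\in V.
\]
The projection $\pi$ keeps $x^v_{E_p}$ as the coordinate of the word $vp\in V^h$.

Every set in $\Omega_h$ lifts to an integer point of $P$ by Lemma~\ref{lem:union}(i). Use the point of $Y$ at the root, continue recursively below each $p\in Y$, and use the point with $x_*=1$ in all other copies. Hence $K_h\subseteq\pi(P_I)\subseteq\pi(P')$.

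Conversely, consider a point of $P'$. Every Gomory cut of $P_0$ holds for it in every copy. By Lemma~\ref{lem:union}(ii) and Proposition~\ref{prop:exact},
\[
 (x^v_{E_p})_{p\in V}\in(1-x^v_*)K_1\qquad\text{for every }v.
\]
Observe that $(y_pz^p)_{p\in V}\in K_j$ whenever $y\in K_1$ and $z^p\in K_{j-1}$ for all $p$. Indeed, this holds for integer points by definition, the expression is affine in each of $y$ and the $z^p$ separately, and $K_1$ is integral by Lemma~\ref{lem:integral}. Since $1-x^{vp}_*=x^v_{E_p}$, induction from the longest words shows that the projected coordinates with prefix $v$ form a point of $(1-x^v_*)K_{h-|v|}$. At the root we have $x_*^\emptyset=0$, so $\pi(P')\subseteq K_h$.
\end{proof}

For the lower bound we use two known results. The first is the factorization theorem~\cite{Yannakakis91,GPT13}, see also~\cite[Theorem~2.4]{PP26}. Suppose that $Q$ has a semidefinite extended formulation of size $m$, and that the matrix $S$ lists the slacks of valid inequalities for $Q$ at points of $Q$. Then the positive semidefinite rank of $S$ satisfies $\rkpsd S\le m+1$.

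To state the second, call a random string in $\{-1,1\}^L$ \emph{$j$-wise uniform} if any $j$ of its coordinates are uniformly distributed. For a function $F$ on $\{-1,1\}^L$, let $(T_\rho F)(\xi)$ be the expected value of $F$ after each coordinate of $\xi$ is flipped independently with probability $(1-\rho)/2$.

\begin{theorem}[Pelleriti and Pokutta {\cite[Main Theorem 1]{PP26}}]\label{thm:PP}
There are absolute constants $c_1,c_2>0$ such that the following holds. Let $g$ and $f$ be uniformly distributed on two finite sets, and let the strings $\xi_g,\xi'_f\in\{-1,1\}^L$ both be $2\Delta$-wise uniform, where $\Delta\ge1$. Let each $F_f$ be a polynomial of degree at most $\Delta$, and suppose that $S_{g,f}:=F_f(\xi_g)\in[0,1]$. If $\E_f\,(T_{\rho^2}F_f)(\xi'_f)\le-\delta$ for some $\rho\in(0,1)$ and $\delta>0$, then
\[
 c_2\,(\rkpsd S)^2\ge\delta\exp\bigl(c_1\Delta(1-\rho)^{3/2}\bigr).
\]
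\end{theorem}

\begin{lemma}\label{lem:lower}
Let $r$ be sufficiently large and $h\le q^{1/4}$. If $Q$ approximates $K_h$ within a factor $\frac12(4/3)^h$, then every semidefinite extended formulation of $Q$ has size at least $2^{\sqrt q}$.
\end{lemma}

\begin{proof}
For $g\in\mathcal G$, consider the Cartesian power $\Gamma_g^h\subseteq V^h$. By induction on $h$, the inequality $x(\Gamma_g^h)\le b^h$ holds on $K_h$. So $q^{-h}x(\Gamma_g^h)\le1/2$ holds on $Q$.

Let $f$ be monic of degree $k$. Then $\Gamma_f$ has $q$ points and meets each $\Gamma_g$ in at most $k\le b$ of them. Thus $\Gamma_f\in\Omega$ and $\Gamma_f^h\in\Omega_h$. The slacks of the above inequalities at these points are
\[
 S_{g,f}=\frac12-\Bigl(\frac{|\Gamma_f\cap\Gamma_g|}{q}\Bigr)^h\in[0,1].
\]

Identify $\F_q$ with $\{-1,1\}^r$. Let $\xi_g$ and $\xi'_f$ be the tables of values of $g$ and $f$, which are strings of length $qr$. By interpolation, any $k$ values of a random $g\in\mathcal G$ are independent and uniform. The same is true of a random monic $f$ of degree $k$. So both strings are $2\Delta$-wise uniform for $\Delta:=\floor{k/2}$.

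For a table $\xi$, define
\[
 F_f(\xi):=\frac12-\E_{s_1,\dots,s_h}\,\one\bigl[\xi\text{ agrees with $f$ at $\gamma^is_j$ for all }0\le i<\ell,\ 1\le j\le h\bigr].
\]
Then $F_f(\xi_g)=S_{g,f}$. Each indicator depends on at most $w:=h\ell r$ bits. For large $r$ we have $w\le\Delta$, so $F_f$ has degree at most $\Delta$.

Put $\rho:=1-1/(4w)$. The operator $T_{\rho^2}$ flips each bit with probability $(1-\rho^2)/2\le1/(4w)$. Each indicator equals $1$ at $\xi'_f$, and it keeps this value with probability at least $3/4$. Hence $(T_{\rho^2}F_f)(\xi'_f)\le-1/4$. Finally,
\[
 \Delta(1-\rho)^{3/2}=\Omega\Bigl(\frac{q}{h^{3/2}r^4}\Bigr)=\Omega\Bigl(\frac{q^{5/8}}{r^4}\Bigr),
\]
which grows faster than $\sqrt q$. The claim follows from Theorem~\ref{thm:PP} and the factorization theorem.
\end{proof}

It remains to choose $h$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h:=\ceil{r^{1/\beta-2}}$ and $K:=K_h$. For large $r$ we have $r\le h\le q^{1/4}$. By~\eqref{eq:dim}, $\log_2n\ge r^3$, so Lemma~\ref{lem:product} gives (i). Moreover, $\log n=\Theta(r^{1/\beta})$. Therefore $r=\Theta((\log n)^\beta)$ and $h=\Theta((\log n)^{1-2\beta})$. Since $\sqrt q=2^{r/2}$, Lemma~\ref{lem:lower} gives (ii).
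\end{proof}

\section{Approximate Gomory closures from narrow directions}\label{sec:narrow}

This section contains the positive results. The formulation consists of signed combinations of integer points that give nonnegative value to products of constraints. In a narrow integer direction, such a product can single out one lattice hyperplane. So the signed weight of each lattice hyperplane is almost nonnegative.

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Put
\[
 L:=W+1,\qquad\tau:=\delta/(2L^2),\qquad s:=\ceil{L\ln(1/\tau)},\qquad D:=sL.
\]
Let $Z:=P\cap\Z^n$. Fix an extended formulation of $P$ with $m$ inequalities, and a preimage of each $z\in Z$. Let $y_1(z),\dots,y_m(z)\ge0$ be the slacks of this preimage, and put $y_0(z):=1$. By linear programming duality, every affine function that is nonnegative on $P$ agrees on $Z$ with a nonnegative combination of $y_0,\dots,y_m$.

Let $Q$ consist of the points $\sum_z\lambda_zz$, where $\lambda\in\R^Z$ satisfies $\sum_z\lambda_z=1$ and
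\[
 \sum_{z\in Z}\lambda_z\,y_{j_1}(z)\cdots y_{j_D}(z)\ge0\qquad\text{for all }j_1,\dots,j_D\in\{0,\dots,m\}.
\]
The $\lambda_z$ are not restricted in sign, so there are only $(m+1)^D=m^{O(W^2\log(2W/\delta))}$ inequalities. They imply $\sum_z\lambda_zF(z)\ge0$ for every product $F$ of at most $D$ affine functions that are nonnegative on $P$. In particular $Q\subseteq P$. Also $P_I\subseteq Q$, since every probability vector $\lambda$ is feasible.

Let $P$ have width at most $W$ in direction $c\in\Z^n$. Choose $a\in\Z$ such that $u(x):=c^\intercal x-a$ maps $P$ into $[0,L]$. Fix a feasible $\lambda$. For $v\in\{0,\dots,L\}$, let $\Lambda_v$ be the sum of $\lambda_z$ over all $z$ with $u(z)=v$, and let
\[
 F_v(u):=\Bigl(\frac uv\Bigr)^{sv}\Bigl(\frac{L-u}{L-v}\Bigr)^{s(L-v)},
\]
where a factor with exponent zero is omitted. Then $F_v(v)=1$. The quantity $-\ln F_v(u)$ is $sL$ times the relative entropy of a coin with bias $v/L$ with respect to one with bias $u/L$. By Pinsker's inequality,
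\[
 0\le F_v(u)\le\exp\bigl(-2s(u-v)^2/L\bigr)\le\tau\qquad\text{for }u\in\{0,\dots,L\}\setminus\{v\}.
\]

Let $\nu:=\sum_v\max\{0,-\Lambda_v\}$, so that the positive $\Lambda_v$ sum to $1+\nu$. Since $F_v(u(x))$ is a product of $D$ affine functions that are nonnegative on $P$, we have
\[
 0\le\sum_{u=0}^L\Lambda_uF_v(u)\le\Lambda_v+\tau(1+\nu).
\]
At most $L$ of the $\Lambda_v$ are negative. Summing over them gives $\nu\le L\tau(1+\nu)$, and so $\nu\le2L\tau=\delta/L$. Let $v^*:=\max_{z\in Z}u(z)$. The point $x=\sum_z\lambda_zz$ then satisfies
\[
 u(x)-v^*=\sum_{v\le v^*}\Lambda_v(v-v^*)\le\nu L\le\delta.\qedhere
\]
\end{proof}

Theorem~\ref{thm:narrow} controls cuts one at a time. Corollary~\ref{cor:closure} shows that this is not enough in general. A central point supplies what is missing, because moving towards it repairs all cuts at once.

\begin{proof}[Proof of Theorem~\ref{thm:center}]
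We first tighten $P$. In case (a), let
\[
 R:=P\cap\aff(P_I)\cap\bigl(o-\sigma(P-o)\bigr),\qquad\mathcal C:=\Z^n.
\]
In case (b), let $R:=P\cap\aff(P_I)$ and $\mathcal C:=\Z^n_{\ge0}$. In both cases $P_I\subseteq R\subseteq P$ and $\xc(R)\le2m$. Since $R^{(t)}\subseteq P^{(t)}$, it suffices to approximate $R^{(t)}$.

Each $R^{(i)}$ is obtained from $R^{(i-1)}$ by the cuts with $c\in\mathcal C$. In case (b) this holds because $\aff(P_I)$ is a coordinate subspace, so that $R$ and its closures are downward monotone. If $c^\intercal x$ is constant on $P_I$, then its cut holds with equality on $R$. We discard all such $c$ from $\mathcal C$.

For a compact set $S$ containing $o$, write $h_S(c):=\max_{x\in S}c^\intercal(x-o)$. For $c\in\mathcal C$, we have $h_S(-c)\le\sigma h_S(c)$ both for $S=P_I$ and for $S=R$. In case (b), the left-hand side is zero. In case (a), this follows from the hypothesis and from $-(R-o)\subseteq\sigma(R-o)$, which holds because $\sigma\ge1$. The width of $P_I$ in direction $c$ is at least one, so
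\begin{equation}\label{eq:depth}
 h_{P_I}(c)\ge\frac1{\sigma+1}\qquad\text{for all }c\in\mathcal C.
\end{equation}

Write the cut of round $i$ in direction $c$ as $c^\intercal(x-o)\le g_i(c)$. Then
\[
 h_{P_I}(c)\le g_i(c)\qquad\text{and}\qquad h_{R^{(i-1)}}(c)\le g_i(c)+1\le(\sigma+2)\,g_i(c),
\]
where the last step uses~\eqref{eq:depth}. Thus $R^{(i-1)}-o\subseteq(\sigma+2)(R^{(i)}-o)$, and therefore
\begin{equation}\label{eq:scale}
 h_R(c)\le(\sigma+2)^i\,g_i(c).
\end{equation}

Let $\eta:=\eps/(2t)$. Let $Q$ be the polytope of Theorem~\ref{thm:narrow} for $R$, with $W:=\ceil{(\sigma+2)^{t+1}/\eta}$ and $\delta:=\eta/(\sigma+1)$. It has the required extension complexity. We show by induction on $i\le t$ that
\[
 Q-o\subseteq(1+\eta)^i\bigl(R^{(i)}-o\bigr).
\]
For $i=0$ this says that $Q\subseteq R$. For the step from $i-1$ to $i$, it suffices to prove $h_Q(c)\le(1+\eta)^ig_i(c)$ for all $c\in\mathcal C$.\medskip

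\noindent\emph{Case 1: $g_i(c)\ge1/\eta$.} By induction, $h_Q(c)\le(1+\eta)^{i-1}(g_i(c)+1)\le(1+\eta)^ig_i(c)$.\medskip

\noindent\emph{Case 2: $g_i(c)<1/\eta$.} By~\eqref{eq:scale}, the width of $R$ in direction $c$ is at most $(\sigma+1)h_R(c)\le W$. Theorem~\ref{thm:narrow} and~\eqref{eq:depth} give $h_Q(c)\le h_{P_I}(c)+\delta\le(1+\eta)h_{P_I}(c)\le(1+\eta)g_i(c)$.\medskip

Since $(1+\eta)^t\le\exp(\eps/2)\le1+\eps$, the theorem follows.
\end{proof}

\end{document}
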